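# Transfer Learning for Contextual Multi-armed Bandits without Source Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric contextual $K$-armed bandits when a log from a source bandit, related to the target by covariate shift, is available in advance. Cai, Cai and Li (2024) determined the minimax regret when the source policy pulls every arm with probability at least $\kappa/K$. We show that it is enough to cover an optimal arm. If an optimal arm is pulled with probability at least $\lambda$, their rate holds with $\lambda$ in place of $\kappa$ and with no logarithmic loss, even if $\kappa=0$ and the log is collected adaptively. This rate is minimax for $\lambda\le 1-1/K$. Above that threshold a faster rate appears, which we determine up to a logarithmic factor.

Coverage of an optimal arm cannot be verified from the log, and we also determine the cost of guarding against its failure. Keeping the worst-case regret per round below $\rho$ costs an additive term of exact order $\rho^{-1+\alpha\beta/(d+\beta)}$, provided $\rho$ exceeds its minimax value by a specified logarithmic factor. Here $\alpha$ is the margin exponent, $\beta$ the smoothness and $d$ the dimension. Without that factor the cost is polynomially larger whenever $0<\alpha\beta<d$.

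## 1 Introduction

Sequential decisions are often made with records from a related population at hand. A hospital that starts to personalize a treatment may have the files of another hospital, and a platform entering a new market has its logs from older ones. Such records rarely come from a randomized experiment. Those who produced them were trying to act well, and they may never have tried an action that they had good reason to consider poor.

Cai, Cai and Li (2024) formulated this transfer problem for contextual $K$-armed bandits with $\beta$-Hölder rewards on $[0,1]^d$ and margin exponent $\alpha$. The learner receives $n_P$ source observations, whose covariates have transfer exponent $\gamma$, and then plays $n_Q$ target rounds. Their main result is that the minimax regret has order

$$
n_Q\Big(n_Q+(\kappa n_P)^{\frac{d+2\beta}{d+2\beta+\gamma}}\Big)^{-\frac{\beta(1+\alpha)}{d+2\beta}},\tag{1}
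$$

where $\kappa/K$ is the smallest probability with which the source policy pulls any arm at any covariate. A single avoided arm makes $\kappa=0$. Thus (1) assigns no value to the log of a perfect expert.

This raises two questions. What can be transferred from a log that does not explore? And can such a log be exploited when its quality is unknown?

### 1.1 Main contribution

Let $\lambda$ be a lower bound on the probability that the source policy pulls an optimal arm. One can always take $\lambda=\kappa/K$, but $\lambda$ may equal one when $\kappa=0$. Put $\eta=(\lambda-1+1/K)_+$. We first show that the minimax regret has order

$$
n_Q\Big(n_Q+(\lambda n_P)^{\frac{d+2\beta}{d+2\beta+\gamma}}+(\eta^2n_P)^{\frac{d+2\beta}{d+\gamma}}\Big)^{-\frac{\beta(1+\alpha)}{d+2\beta}}.\tag{2}
$$

The bounds match up to constants when $\eta=0$, and up to a logarithm in the last term otherwise. The upper bound in (1) is the special case $\lambda=\kappa/K$.

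Second, we construct a policy that takes an arbitrary decision rule learned from the log and checks it on the target. Its regret is always $O(n_Q\rho)$. Its regret is also at most a constant times that of the rule, plus

$$
O(\rho^{-\tau}),\qquad \tau=1-\frac{\alpha\beta}{d+\beta}.
$$

This holds for $\rho\ge(\log n_Q/n_Q)^{\beta(1+\alpha)/(d+2\beta)}$, and the additive term is optimal up to a constant. If the worst-case regret must have exactly the source-free minimax order $R_Q$, the optimal additive term changes to $\min\{R_Q,n_Q/R_Q\}$, up to one logarithm.

### 1.2 Related works

**Contextual bandits and covariate shift.** The source-free rate is due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Hu, Kallus and Mao (2022) treat smoother rewards. Kpotufe and Martinet (2021) introduced the transfer exponent, and Suk and Kpotufe (2021) used it in bandits where the learner also chooses the source arms. The closest work is Cai, Cai and Li (2024), whose target model we adopt. Prevost et al. (2026) allow adaptive source policies in bandits without covariates.

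**Partial coverage.** The principle that pessimism needs coverage of only one good policy comes from offline reinforcement learning (Jin, Yang and Wang, 2021; Rashidinejad et al., 2021). The latter paper also shows, without covariates, that copying the most frequent arm is very effective once the optimal arm has probability above $1/2$. Our rules in Section 3 are local versions of these two ideas.

**Adaptivity.** Lattimore (2015) characterized the cost of favouring one arm in a finite bandit. For two arms it corresponds to an additive term $1/\rho$. Related trade-offs without covariates appear in Wu et al. (2016), Cheung and Lyu (2024), and Sentenac, Lee and Szepesvári (2025). To our knowledge, the exponent $\tau$ and the change of exponent at the minimax level are new. Our allocation of tests across scales follows Levin's work investment strategy in property testing (see Goldreich, 2017). One lower bound uses sparse mixtures, as in Ingster (1997) and Donoho and Jin (2004).

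### 1.3 Organization

Section 2 states the model. Section 3 gives the minimax rate, Section 4 treats unknown coverage, and Section 5 discusses limitations. All proofs are in the appendices.

### 1.4 Notation

Let $\mathcal X=[0,1]^d$, and let $B(x,r)$ be the closed $\ell_\infty$ ball. Write $n=n_Q\ge3$, $\log^+z=1\vee\log z$, and

$$
D=d+2\beta,\qquad \nu=\beta(1+\alpha),\qquad \rho_Q=n^{-\nu/D},\qquad \rho_{\log}=(\log n/n)^{\nu/D}.
$$

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K,d,\beta,C_\beta,\alpha,C_\alpha,\underline q,\overline q,c_\gamma$.

## 2 Problem formulation

### 2.1 Source and target bandits

Fix $K\ge2$. The target generates i.i.d. vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})\sim Q$ in $\mathcal X\times[0,1]^K$. In round $t$ the learner sees $X_t$, pulls an arm $\pi_t$, and sees only the reward of that arm. Define

$$
f_k(x)=\mathbb E[Y^{(k)}\mid X=x],\qquad \Delta_k(x)=\max_l f_l(x)-f_k(x),\qquad R_n(\pi)=\sum_{t=1}^n\Delta_{\pi_t}(X_t).
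$$

A *rule* is a measurable map $b:\mathcal X\to[K]$. We write $\Delta_b(x)=\Delta_{b(x)}(x)$ and $\mathcal E(b)=\int\Delta_b\,dQ_X$.

The source generates i.i.d. vectors from a law $P$, independently of the target. It has the same conditional reward laws as $Q$, and covariate law $P_X$. The log contains $n_P$ covariates $X_i^P$, the arms $\pi_i^P$ pulled at them, and the resulting rewards. The unknown source policy may use the current covariate and all earlier source observations. Target policies may use the whole log and may be randomized.

### 2.2 Assumptions

The assumptions on the target are those of Cai, Cai and Li (2024). As there, $0<\beta\le1$ and $0\le\alpha\beta\le d$.

**Assumption 1 (Smoothness).** $|f_k(x)-f_k(x')|\le C_\beta\|x-x'\|_\infty^\beta$ for all $k,x,x'$.

**Assumption 2 (Margin).** $Q_X(0<\Delta_k(X)\le\delta\text{ for some }k)\le C_\alpha\delta^\alpha$ for $0<\delta\le1$.

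**Assumption 3 (Bounded density).** $\underline q r^d\le Q_X(B(x,r))\le\overline q r^d$ for $x\in\operatorname{supp}Q_X$ and $0<r\le1$.

**Definition 1 (Optimal-arm coverage).** For $\gamma\ge0$ and $\lambda\in[0,1]$, the class $\Pi(\gamma,\lambda)$ consists of the problems that satisfy Assumptions 1–3 and

$$
P_X(B(x,r))\ge c_\gamma r^\gamma Q_X(B(x,r)),\tag{3}
$$

$$
\mathbb P\big(X_i^P\in B(x,r),\ \Delta_{\pi_i^P}(X_i^P)=0\ \big|\ \text{earlier observations}\big)\ge\lambda P_X(B(x,r))\tag{4}
$$

for all $i$, $x\in\operatorname{supp}Q_X$ and $0<r\le1$. Here $c_\gamma\in(0,1]$ is fixed.

Condition (3) is the usual transfer condition. If every arm has probability at least $\kappa/K$ at the source covariates, which is how $\kappa$ is used in the proof of (1), then (4) holds with $\lambda=\kappa/K$. The class $\Pi(0,1)$ is contained in every $\Pi(\gamma,\lambda)$, while $\Pi(0,0)$ allows any source policy.

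Put $L=C_\beta\vee1$ and $c_1=c_\gamma\underline q\le1$. For the lower bounds only, we assume that the class constants leave room for the standard grid construction:

$$
\underline q\le2^{-d},\quad \overline q\ge4^d,\quad c_\gamma\le8^{-d},\quad C_\alpha\ge c_0^{-\alpha},\qquad\text{where } c_0=(C_\beta\wedge1)/4.\tag{5}
$$

We use one earlier bandit theorem: Theorem 1 of Cai, Cai and Li (2024) with $n_P=0$, which builds on Perchet and Rigollet (2013). It provides a policy $\pi^0$, using no source data, such that under Assumptions 1–3

$$
\mathbb ER_n(\pi^0)\le Cn\rho_Q.\tag{6}
$$

## 3 Minimax rate of convergence

### 3.1 Algorithm

Under (4), some nearly optimal arm appears often in every neighbourhood. Rarely logged arms can therefore be ignored.

Call arm $k$ *$(h,m)$-eligible at $x$* if the log contains at least $m$ pulls of $k$ with covariates in $B(x,h)$. In that case, let $\widehat f_k(x;h,m)$ be the average reward of the first $m$ of them. Ties are broken by index, and a rule returns arm 1 when the data it needs are absent.

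**Algorithm 1.** With the convention $1/0=\infty$, compute

$$
h_Q=n^{-1/D},\qquad h_P=(\lambda n_P)^{-1/(D+\gamma)},\qquad h_I=\Big(\frac{\log^+(\eta^2n_P)}{\eta^2n_P}\Big)^{1/(d+\gamma)}.
$$

1. If $h_Q$ is the smallest, run $\pi^0$.
2. If $h_P$ is the smallest, put $m=\lceil c_1h_P^{-2\beta}/(2K)\rceil$. Follow the rule $b^{\rm cov}$ that maximizes $\widehat f_k(x;h_P,m)$ over the eligible arms.
3. If $h_I$ is the smallest, put $h=1\wedge A_1h_I$ and $m=\lceil c_1n_Ph^{d+\gamma}/2\rceil$, where $A_1=(8(\alpha+2)/c_1)^{1/d}$. At $x$, pull the most frequent arm among the first $m$ source observations in $B(x,h)$.

### 3.2 Minimax rate of convergence

**Theorem 1 (Upper bound).** For all $\gamma\ge0$ and $\lambda\in[0,1]$, Algorithm 1 satisfies

$$
\sup_{\Pi(\gamma,\lambda)}\mathbb ER_n\le Cn\bigg(n+(\lambda n_P)^{\frac D{D+\gamma}}+\Big(\frac{\eta^2n_P}{\log^+(\eta^2n_P)}\Big)^{\frac D{d+\gamma}}\bigg)^{-\nu/D}.
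$$

**Theorem 2 (Lower bound).** Under (5), every policy satisfies

$$
\sup_{\Pi(\gamma,\lambda)}\mathbb ER_n\ge cn\Big(n+(\lambda n_P)^{\frac D{D+\gamma}}+(\eta^2n_P)^{\frac D{d+\gamma}}\Big)^{-\nu/D}.
$$

The proofs are in Appendices A and B. We note three consequences.

- For $\lambda\le1-1/K$, the minimax regret is exactly of order (1) with $\lambda$ in place of $\kappa$. For constant $\lambda$, a log that omits poor arms is thus as valuable as a fully randomized experiment.
- For fixed $\lambda>1-1/K$, the logged choices are more informative than the logged rewards. The exponent of $n_P$ in the regret improves from $\nu/(d+2\beta+\gamma)$ to $\nu/(d+\gamma)$.
- The threshold is $1-1/K$ because several arms can be optimal in one neighbourhood. Above it, the most frequent arm in the neighbourhood must be one of them.

## 4 Adaptivity

Algorithm 1 trusts the value of $\lambda$. A log that contains only one arm may have $\lambda=1$ or $\lambda=0$, and only target rounds can tell which. We therefore start from a rule $b$ and test whether $\mathcal E(b)$ exceeds a tolerance $r$. Testing everywhere would cost as much as learning from scratch, so fine scales are examined only at a few random locations.

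### 4.1 Checking a rule

Let $\mathcal B_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$. For $B\in\mathcal B_j$, let $\mathsf p(B)$ be its parent, and let $B^+$ be the union of $B$ and the cubes of $\mathcal B_j$ that touch it. Colour the cubes by their indices modulo 3. There are at most $3^d$ colours, and the sets $B^+$ of one colour are disjoint. Put

$$
\epsilon_j=6L2^{-\beta j},\qquad J(r)=\lfloor\nu^{-1}\log_2(1/r)\rfloor.
$$

A *level-$j$ block of capacity $m$* is a run of $\lceil8m2^{d(j+1)}/\underline q\rceil$ rounds.

To *compare $k$ with $a$* in a round, toss a fair coin. On heads, pull $k$ and record $Z=2Y-1$. On tails, pull $a$ and record $Z=1-2Y$. Then $|Z|\le1$ and $\mathbb E[Z\mid X]=f_k(X)-f_a(X)$.

In the procedures below, $A$ is a sufficiently large constant. They pull $b(X)$ whenever nothing else is prescribed. They always run to the end, and then report whether an alarm occurred.

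**Procedure 1: $\mathrm{Audit}(r,J)$,** for $\rho_Q\le r\le1$ and $0\le J\le J(r)$.

Put $M_j=\epsilon_j/r$. Record the first $\lfloor M_0\rfloor$ covariates $x_1,x_2,\dots$, called *probes*. Then do the following for $j=0,\dots,J$.

1. Call $(B,a,k)$, with $B\in\mathcal B_j$ and $k\ne a$, a *candidate* if some $i\le M_j$ has $x_i\in B$ and $b(x_i)=a$. The smallest such $i$ is its *leader*. Set
$$
w=1+\log(M_j/i),\qquad m=\lceil Aw\epsilon_j^{-2}\rceil,\qquad \overline m_j=\lceil A^2\epsilon_j^{-2}\log n\rceil.
$$
A candidate is *tested* if $j=0$, or if $(\mathsf p(B),a,k)$ was tested and not dismissed.
2. Run one level-$j$ block of capacity $\overline m_j$ for each colour and each pair $(a,k)$. Every test with that colour and pair compares $k$ with $a$ whenever $X\in B^+$, until it stops. With $\overline Z_s$ the average of its first $s$ records, it stops at the first $s\ge m$ such that $\overline Z_s\le3\epsilon_j$ or $s=\overline m_j$.
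3. The triple is *dismissed* if $\overline Z_m<-2\epsilon_j$, or if the block ends before the test stops. An *alarm* occurs if the test stops with $\overline Z_s>3\epsilon_j$.

Only a test that looks positive needs a logarithmic number of extra comparisons. As a result, the logarithm enters the duration of the audit but not its cost under a good rule.

When $r$ is close to $\rho_Q$, that duration is too long. The next procedure instead pools weak evidence from many cubes. It is used when $2\alpha\beta<d$, $\rho_Q\le r\le\rho_Q\log n$, and $n$ is large.

**Procedure 2: $\mathrm{Pilot}(r)$.** Put

$$
J=J(r),\quad J_0=J-\Big\lceil\frac{\log_2\log n}D\Big\rceil,\quad j_1=\Big\lfloor J\Big(1-\frac{\alpha\beta}d\Big)\Big\rfloor,\quad T=\lceil r^{-D/\nu}\rceil,\quad p=\frac{A\log n}{Tr^2}.
$$

1. Run $\mathrm{Audit}(r,J_0)$.
2. Select each cube of $\mathcal B_{j_1}$ independently with probability $p$, and let $S$ be their union. A cube of any level is *open* if it meets $S$.
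3. For $j=0,\dots,J$, put $m_j=\lceil A(J-j+1)\epsilon_j^{-2}\rceil$. The active arms of an open $B\in\mathcal B_j$ are those kept by its parent, or all arms if $j=0$.
   - For each colour and arm $k$, run a level-$j$ block of capacity $m_j$. For each open $B$ of that colour where $k$ is active, pull $k$ at the first $m_j$ covariates in $B^+$.
   - If some active arm gets fewer than $m_j$ pulls, $B$ keeps no arm. Otherwise it keeps the active arms whose empirical means are within $3\epsilon_j$ of the largest.
4. For $x\in S$, let $\widehat b(x)$ be the first arm kept by its level-$J$ cube, or arm 1 if there is none. For $T$ further rounds, compare $\widehat b(X)$ with $b(X)$ whenever $X\in S$. Raise an alarm if the records sum to more than $Tpr$.

### 4.2 Adaptive algorithm

**Algorithm 2.** Given $b$ and $\rho$, run a check for each tolerance $r=1,\frac12,\frac14,\dots$ with $r\ge\rho$, on fresh rounds. After the first check that reports an alarm, start $\pi^0$. If none does, follow $b$. Stop at round $n$.

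- In *version I*, every check is $\mathrm{Audit}(r,J(r))$.
- In *version II*, $\rho=\rho_Q$ and the checks with $r\le\rho_Q\log n$ are replaced by $\mathrm{Pilot}(r)$. If $2\alpha\beta\ge d$, or $n$ is below a suitable constant, version II simply runs $\pi^0$.

A suitable input rule can be built without knowing $\lambda$, $\gamma$ or $c_\gamma$. For $n_P\ge3$ and $0\le j\le\log_2n_P$, let $m'_j=\lceil(\alpha+3)4^{\beta j}\log n_P\rceil$. Let $b^{\rm ad}(x)$ be the arm in the pair $(k,j)$ that maximizes

$$
\widehat f_k(x;2^{-j},m'_j)-(L+1)2^{-\beta j}\tag{7}
$$

over all pairs for which $k$ is $(2^{-j},m'_j)$-eligible at $x$.

**Theorem 3 (Upper bound).** Under Assumptions 1–3, the following hold for every rule $b$.

(i) For $\rho_{\log}\le\rho\le1$, version I satisfies
$$
\mathbb ER_n\le C\min\{n\mathcal E(b)+\rho^{-\tau},\ n\rho\}.
$$

(ii) Version II satisfies
$$
\mathbb ER_n\le C\min\{n\mathcal E(b)+\rho_Q^{-1}\log n,\ n\rho_Q\}.
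$$

Moreover, simultaneously for all $\gamma$ and $\lambda$,

$$
\sup_{\Pi(\gamma,\lambda)}\mathbb E\,\mathcal E(b^{\rm ad})\le C(\lambda n_P/\log n_P)^{-\nu/(D+\gamma)}.\tag{8}
$$

Parts (i) and (ii) hold conditionally on the log. In particular, the bounds $Cn\rho$ and $Cn\rho_Q$ remain valid if the source rewards are shifted or corrupted.

**Theorem 4 (Lower bound).** Assume (5), and let $n_P$ be arbitrary. Suppose a policy satisfies $\sup_{\Pi(0,0)}\mathbb ER_n\le n\rho$.

(i) If $\rho_Q\le\rho\le c_0/4$, then $\sup_{\Pi(0,1)}\mathbb ER_n\ge c\rho^{-\tau}$.

(ii) If $0<\alpha\beta<d$, $\rho_Q\le\rho\le\rho_{\log}$ and $n$ is large, then
$$
\sup_{\Pi(0,1)}\mathbb ER_n\ge\exp(-Cn\rho^{D/\nu})\min\{n\rho,1/\rho\}.
$$

These theorems are proved in Appendices C and D. Together with Section 3, they determine the constrained minimax regret up to constants.

**Corollary 1.** Assume (5), $\lambda\le1-1/K$ and $C\rho_{\log}\le\rho\le c_0/4$, with $C$ sufficiently large. Taking the infimum over policies with $\sup_{\Pi(0,0)}\mathbb ER_n\le n\rho$,

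$$
\inf_\pi\sup_{\Pi(\gamma,\lambda)}\mathbb ER_n\asymp n\Big(n+(\lambda n_P)^{\frac D{D+\gamma}}\Big)^{-\nu/D}+\rho^{-\tau}.
$$

*Proof.* The lower bound follows from Theorems 2 and 4(i). For the upper bound, use $\pi^0$ if $h_Q\le h_P$. Otherwise apply Theorem 3(i) to $b^{\rm cov}$ with tolerance $\rho/C$, and use (9) below. ∎

The margin condition has two further effects.

- **Exact rate optimality has a different cost.** For policies with worst-case regret $O(n\rho_Q)$, the additive cost is at least of order $\min\{n\rho_Q,1/\rho_Q\}$. This follows from Theorem 4(ii), or from Theorem 4(i) when $\alpha\beta\in\{0,d\}$. Theorem 3(ii) matches it within a factor $\log n$. If $2\alpha\beta\ge d$, such policies cannot improve their worst-case rate even on unlimited expert logs.
- **The logarithm in $\rho_{\log}$ is necessary.** If $0<\alpha\beta<d$ and $\rho=o(\rho_{\log})$, the bound in Theorem 4(ii) exceeds $\rho^{-\tau}$ by a power of $n$.

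For example, let $d=2$ and $\alpha=\beta=1$. A policy with worst-case regret $O(\sqrt n)$ has regret of order $\sqrt n$ on some problem with an expert log, however long the log is. Allowing worst-case regret $O(\sqrt{n\log n})$ reduces this to $(n/\log n)^{1/3}$.

## 5 Discussion

We have shown that the transfer rate is governed by coverage of an optimal arm, and we have determined the cost of not knowing whether that coverage holds.

The restriction $\beta\le1$ cannot simply be dropped from (2). Take $K=2$, uniform $Q_X$, and source density $(1+\gamma)x_1^\gamma$. Let $f_2=\frac12$ and $f_1=\frac12+c(\omega t-x_1)$, with $\omega\in\{0,2\}$. Let the source randomize evenly on $\{x_1\le2t\}$ and pull arm 2 elsewhere. Both problems are infinitely smooth, with $\alpha=1$ and $\lambda=\frac12$. Their Kullback–Leibler divergence is $O(n_Pt^{3+\gamma}+nt^2)$. On $\{t/2\le x_1\le t\}$ they have opposite optimal arms and gaps of order $t$. For $n\le n_P^{2/(3+\gamma)}$, Le Cam's two-point bound therefore gives regret $\gtrsim n\,n_P^{-2/(3+\gamma)}$. This exceeds (2) when $\gamma(\beta-1)>d-\beta$.

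Several gaps remain. We do not know whether the logarithms in the last term of Theorem 1, in Theorem 3(ii), and in (8) are necessary. The guarantee for $b^{\rm ad}$ does not include the faster rate available for $\lambda>1-1/K$. Finally, Algorithm 2 uses $\alpha$ and $\beta$, and we have not tracked the dependence on $K$.

## Appendix A. Proof of Theorem 1

We use Lemmas 4 and 5 of Appendix E throughout. Note that each $\Delta_k$ is Hölder with constant $2L$.

**Lemma 1.** Fix $x\in\operatorname{supp}Q_X$, $0<h\le1$ and $m\ge1$, and put $v=c_1\lambda n_Ph^{d+\gamma}$.

(a) For $u>0$, with probability at least $1-2Ke^{-2mu^2}$, every eligible arm satisfies $|\widehat f_k(x;h,m)-f_k(x)|\le Lh^\beta+u$.

(b) If $m\le\lceil v/(2K)\rceil$, then with probability at least $1-e^{-v/8}$ some eligible arm has $\Delta_k(x)\le2Lh^\beta$.

*Proof.* For (a), the bias is at most $Lh^\beta$, and Lemma 5(a) controls the noise. For (b), each source round is an optimal pull in $B(x,h)$ with conditional probability at least $v/n_P$. By Lemma 5(c), there are at least $v/2$ such pulls with the stated probability. Some arm then receives at least $\lceil v/(2K)\rceil$ of them. That arm is eligible and is optimal at a point of $B(x,h)$. ∎

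It suffices to bound the regret by $Cn\min(h_Q,h_P,h_I)^\nu$. Case 1 of the algorithm is (6).

**Case 2.** Put $\epsilon=h_P^\beta$, so that $v=c_1\epsilon^{-2}$. On the events of Lemma 1, $\Delta_{b^{\rm cov}}(x)\le4L\epsilon+2u$. Taking $u=t/4$ gives, for $8L\epsilon\le t<1$,

$$
\mathbb P(\Delta_{b^{\rm cov}}(x)>t)\le2Ke^{-mt^2/8}+e^{-v/8}\le Ce^{-ct^2/\epsilon^2}.
$$

Lemma 4 yields

$$
\mathbb E\,\mathcal E(b^{\rm cov})\le Ch_P^\nu.\tag{9}
$$

**Case 3.** The claim is trivial if $A_1h_I>1$. Otherwise put $z=\eta^2n_P\ge1$ and $v'=c_1n_Ph^{d+\gamma}$. Then $v'\eta^2\ge8(\alpha+2)\log^+z$.

The ball $B(x,h)$ contains at least $m$ source observations except with probability $e^{-v'/8}$. By (4), each of them is a suboptimal pull with conditional probability at most $1-\lambda=1/K-\eta$. By Lemma 5(a), fewer than $m/K$ of the first $m$ are suboptimal, except with probability $e^{-2m\eta^2}$.

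On these events the most frequent arm, which has at least $m/K$ pulls, was optimal at least once. Its gap at $x$ is thus at most $2Lh^\beta$. The failure probability is at most $2z^{-(\alpha+2)}\le2h^{\beta(\alpha+2)}$. Lemma 4 bounds the expected regret per round by $Ch_I^\nu$. ∎

## Appendix B. Proof of Theorem 2

We adapt the hypercube constructions of Audibert and Tsybakov (2007) and Kpotufe and Martinet (2021).

### Step 1: the grid

For an integer $M\ge1$, let $h=1/M$ and divide $\mathcal X$ into $M^d$ cubes with centres $z_i$. Let $Q_X$ be uniform on the union of the *cores* $\mathcal C_i=B(z_i,h/4)$, so that each core has mass $h^d$. Let $U$ be uniform on $\{0,h,\dots,1-h\}^d$, and put $P_X=h^\gamma Q_X+(1-h^\gamma)U$.

Both $Q_X$ and $U$ are product measures. In one dimension, consider an interval of radius $r\le1$ centred in a core. Its $Q_X$-mass is at most $4r$, and is at least $r$ if $r\le h$. If $r>h$, periodicity shows that its mass under either measure is at least $h\lfloor r/h\rfloor\ge r/2$. By (5), Assumption 3 holds. Condition (3) follows from $P_X\ge h^\gamma Q_X$ when $r\le h$, and from $P_X(B(x,r))\ge(r/2)^d$ when $r>h$.

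Define

$$
\varphi_i(x)=1\wedge(2-4\|x-z_i\|_\infty/h)_+,\qquad \epsilon=c_0h^\beta,\qquad N=\lfloor h^{\alpha\beta-d}\rfloor.
$$

Rewards will be Bernoulli, with means of the form $\frac12+\epsilon\sum_iu_i\varphi_i$, where $u_i\in\{-1,0,1\}$. These means lie in $[\frac14,\frac34]$ and equal $\frac12$ on the atoms of $U$. They satisfy Assumption 1, since $\epsilon\min(2,4t/h)\le4c_0t^\beta$.

In all our constructions, every gap on $\operatorname{supp}Q_X$ is $0$ or $\epsilon$. Assumption 2 then holds whenever at most $N$ cores carry a nonzero gap, because $Nh^d\le c_0^{-\alpha}\epsilon^\alpha$.

For a given policy, let $F_{ik}$ be the average over $t\le n$ of the conditional probability of pulling $k$ in round $t$, given the preceding data and $X_t\in\mathcal C_i$. This statistic lies in $[0,1]$ and satisfies $\sum_kF_{ik}=1$. The expected number of pulls of $k$ in $\mathcal C_i$ is $nh^d\,\mathbb EF_{ik}$.

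### Step 2: the hypotheses

Give each of the first $N$ cubes a state $\omega_i\in\Omega$.

- If $\lambda\le\frac12$, take $\Omega=\{-1,1\}$, $f_1=\frac12+\epsilon\sum_{i\le N}\omega_i\varphi_i$, and $f_k=\frac12$ for $k\ge2$. The source pulls arm 1 with probability $\lambda$ and arm 2 otherwise.
- If $\lambda>\frac12$, take $\Omega=[K]$ and $f_k=\frac12-\epsilon\sum_{i\le N:\,\omega_i=k}\varphi_i$. On $\mathcal C_i$, $i\le N$, the source pulls $\omega_i$ with probability $1/K-\eta$, and the other arms with equal probabilities. Elsewhere it pulls uniformly.

Condition (4) holds in both cases. Also, for each arm $k$ there is a state $\omega(k)$ in which $k$ has gap $\epsilon$ on the core.

### Step 3: the reduction

Fix $i\le N$ and the states of the other cubes. Let $\mathbb P_\omega$ be the law of all data when cube $i$ has state $\omega$. Let $\mathbb P_0$ be the law when its bump is removed and, in the second case, the source pulls uniformly there. The chain rule and the bound $\mathsf{KL}\le\chi^2$ give

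$$
\mathsf{KL}(\mathbb P_\omega\|\mathbb P_0)\le4nh^d\epsilon^2+n_Ph^{d+\gamma}(4\lambda\epsilon^2+2K\eta^2).
$$

Take

$$
M=\big\lceil C\max\{n^{1/D},(\lambda n_P)^{1/(D+\gamma)},(\eta^2n_P)^{1/(d+\gamma)}\}\big\rceil
$$

with $C$ large. By Pinsker's inequality, each $\mathbb P_\omega$ is within $1/(2K)$ of $\mathbb P_0$ in total variation. Hence $\sum_k\mathbb E_{\omega(k)}F_{ik}\ge\frac12$.

The regret in $\mathcal C_i$, averaged over a uniform state, is therefore at least $nh^d\epsilon/(2K)$. Averaging over the other states and summing over $i$ gives Bayes regret at least $nNh^d\epsilon/(2K)\gtrsim nh^\nu$. ∎

## Appendix C. Proof of Theorem 3

Write $\mathcal E=\mathcal E(b)$. We use the following facts about $B\in\mathcal B_j$.

- Each $\Delta_k$ and each $f_k-f_a$ oscillates by at most $\epsilon_j$ on $B^+$. Also $B^+\subset\mathsf p(B)^+$ and $\epsilon_{j-1}\le2\epsilon_j$.
- $Q_X(B)\le\overline q2^{-dj}$. If $B$ meets $\operatorname{supp}Q_X$, then $Q_X(B^+)\ge\underline q2^{-d(j+1)}$. In that case, by Lemma 5(c), a block of capacity $m$ has fewer than $m$ covariates in $B^+$ with probability at most $e^{-m}$.

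Call a procedure an *$(r,T,H)$-check* if it lasts at most $CT$ rounds and has these properties:

- **(P1)** If $\mathcal E\ge Cr$, it raises an alarm with probability at least $\frac12$.
- **(P2)** It raises an alarm with probability at most $C(\mathcal E/r+n^{-2})$.
- **(P3)** Its expected regret is at most $C(T\mathcal E+H)$.

**Lemma 2.** $\mathrm{Audit}(r,J)$ lasts $O(r^{-1}+2^{DJ}\log n)$ rounds, and the following hold.

(a) If $\mathbb E[\Delta_b(X)\mathbf 1\{\Delta_b(X)>5\epsilon_J\}]\ge40r$, it raises an alarm with probability at least $\frac12$.

(b) It satisfies (P2).

(c) The expected regret of its comparisons is at most $C\big(\mathcal E\log n/(r\epsilon_J)+r^{-\tau}\big)$.

**Lemma 3.** If $2\alpha\beta<d$, $\rho_Q\le r\le\rho_Q\log n$ and $n$ is large, then $\mathrm{Pilot}(r)$ is an $(r,r^{-D/\nu},r^{-1}\log n)$-check.

We first deduce parts (i) and (ii). For $J=J(r)$, Assumption 2 shows that gaps of size at most $5\epsilon_J$ contribute $O(r)$ to $\mathcal E$. Also $1/(r\epsilon_J)\le r^{-(2+\alpha)/(1+\alpha)}\le r^{-D/\nu}$, since $\alpha\beta\le d$. By Lemma 2, $\mathrm{Audit}(r,J(r))$ is therefore an $(r,r^{-D/\nu}\log n,r^{-\tau})$-check.

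If $2\alpha\beta\ge d$, then $n\rho_Q\le1/\rho_Q$, and (ii) follows from (6). It also follows from (6) for bounded $n$. So in version II we may assume that $D/\nu>2$ and $n$ is large.

Let $T_r,H_r$ be the parameters of the check with tolerance $r$, and put $H=\sum_rH_r$. Summing geometric series gives $H\lesssim\rho^{-\tau}$ in version I and $H\lesssim\rho_Q^{-1}\log n$ in version II. In both versions,

$$
\sum_rT_r\lesssim n,\qquad \sum_rrT_r\lesssim n\rho,\qquad H\lesssim n\rho.\tag{10}
$$

In version I this uses $\rho^{-D/\nu}\log n\le n$ and $\tau\le D/\nu-1$. In version II, the audits with $r>\rho_Q\log n$ contribute $O(n\rho_Q(\log n)^{2-D/\nu})$ to the middle sum.

Gaps are nonnegative, so for an upper bound we may let the checks finish and then give $\pi^0$ or $b$ a full $n$ rounds. By (P2), the probability of switching to $\pi^0$ is $O(\mathcal E/\rho+1/n)$. Hence (P3), (6) and (10) give

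$$
\mathbb ER_n\lesssim n\mathcal E+H+(\mathcal E/\rho+1/n)\,n\rho_Q\lesssim n\mathcal E+H.
$$

Next, by (P1), every check with tolerance at most $\mathcal E/C$ ends the sequence with conditional probability at least $\frac12$. Tolerance $r$ is thus reached with probability at most $1\wedge Cr/\mathcal E$, and all checks are passed with probability at most $C\rho/\mathcal E$. Therefore

$$
\mathbb ER_n\lesssim\sum_rrT_r+H+n\rho+n\rho_Q\lesssim n\rho.
$$

This proves (i) and (ii).

To prove (8), let $j$ be the largest nonnegative integer with $c_1\lambda n_P2^{-(d+\gamma)j}\ge8Km'_j$. If there is none, then $\lambda n_P\lesssim\log n_P$ and the claim is trivial. Otherwise $j\le\log_2n_P$, and maximality gives $2^{-j}\lesssim(\lambda n_P/\log n_P)^{-1/(D+\gamma)}$.

Fix $x\in\operatorname{supp}Q_X$. Apply Lemma 1(a) at every level $l$ with $u=2^{-\beta l}$, and Lemma 1(b) at level $j$. Except with probability $Cn_P^{-(\alpha+2)}\le C2^{-\beta j(\alpha+2)}$, two things hold. Every index (7) at level $l$ lies in $[f_k(x)-2(L+1)2^{-\beta l},f_k(x)]$. Also, some arm with gap at most $2L2^{-\beta j}$ is eligible at level $j$. Then $\Delta_{b^{\rm ad}}(x)\le(4L+2)2^{-\beta j}$, and Lemma 4 gives (8). ∎

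### C.1 Proof of Lemma 2

The duration follows by summing the block lengths. Note that $1\le M_j\le6Ln$ and $J\le\log_2n$. In particular, $m\le\overline m_j$ for large $A$.

Given all earlier blocks, the comparisons of a test $(B,a,k)$ form an initial segment of an i.i.d. sequence with covariate law $Q_X(\cdot\mid B^+)$. We extend this sequence indefinitely. With $\overline\Delta_l=\mathbb E[\Delta_l(X)\mid X\in B^+]$, each record has mean

$$
\theta=\overline\Delta_a-\overline\Delta_k,
$$

and each comparison has expected regret $(\overline\Delta_a+\overline\Delta_k)/2$.

**Part (a).** Call probe $i$ a *witness* if $i\le M_j$ and $\Delta_b(x_i)>5\epsilon_j$ for some $j\le J$. Consider a gap value $g\in(5\epsilon_J,1]$. The first $j$ with $5\epsilon_j<g$ has $\epsilon_j\ge g/10$. A probe with gap $g$ is therefore a witness if its index is among the first $\lfloor M_j\rfloor\ge g/(20r)$. Integrating over $g$ shows that the expected number of witnesses is at least $2$. The probes are independent, so a witness exists with probability at least $1-e^{-2}$.

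Condition on the probes, and fix a witness $i$ with its level $j$. Let $a=b(x_i)$, let $k$ be optimal at $x_i$, and let $B_l\in\mathcal B_l$ contain $x_i$. For $l\le j$, the triple $(B_l,a,k)$ is a candidate with

$$
\theta\ge-\epsilon_l,\qquad w\ge1+\beta(j-l)\log2.
$$

If tested, it is dismissed with probability at most $e^{-Aw/2}+e^{-\overline m_l}$. At level $j$ we have $\theta>4\epsilon_j$. By Lemma 5(b), the probability that $\overline Z_s\le3\epsilon_j$ for some $s\ge m$ is at most $e^{-A/2}$.

For large $A$, these probabilities sum to at most $\frac13$. If none of these events occurs, the level-$j$ test raises an alarm. Finally, $\frac23(1-e^{-2})>\frac12$.

**Part (b).** Call a level-$j$ candidate *suspect* if its leader satisfies $\Delta_b(x_i)>\epsilon_j$, and *ordinary* otherwise. A suspect candidate exists with probability at most

$$
\sum_jM_jQ_X(\Delta_b>\epsilon_j)=\frac1r\,\mathbb E\sum_j\epsilon_j\mathbf 1\{\Delta_b(X)>\epsilon_j\}\le\frac{C\mathcal E}r.
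$$

An ordinary candidate has $\theta\le\overline\Delta_a\le2\epsilon_j$. It raises an alarm with probability at most $e^{-\overline m_j\epsilon_j^2/2}\le n^{-A^2/2}$. There are at most $K\sum_jM_j\le Cn$ candidates, and (b) follows.

**Part (c).** Condition on the probes, and put $\theta_-=\max(-\theta,0)$. For $j\ge1$, the parent of a candidate has mean at most $\theta+\epsilon_{j-1}$. The candidate is tested only if its parent is not dismissed, so

$$
\mathbb P(\text{tested}\mid\text{probes})\le\exp\big(-\tfrac12(\theta_-/\epsilon_{j-1}-3)_+^2\big)\le Ce^{-\theta_-/\epsilon_j}.\tag{11}
$$

The last bound also holds for $j=0$, since $\theta_-\le\epsilon_0$. By Wald's identity, the expected regret of a test is at most $\overline\Delta_a+\overline\Delta_k$ times its expected stopping time on the extended sequence.

*Suspect candidates.* Here $\overline\Delta_a\le2\Delta_b(x_i)$ and $\overline\Delta_k\le\overline\Delta_a+\theta_-$. By (11), the expected regret is at most $C\overline m_j(\Delta_b(x_i)+\epsilon_j)\le C\overline m_j\Delta_b(x_i)$. Each probe leads fewer than $K$ candidates per level. The expected total is therefore at most

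$$
C\sum_{j\le J}M_j\overline m_j\mathcal E\le\frac{C\mathcal E\log n}{r\epsilon_J}.
$$

*Ordinary candidates.* Since $\theta\le2\epsilon_j$, the expected stopping time is at most

$$
m+\sum_{s\ge m}e^{-s\epsilon_j^2/2}\le Cw\epsilon_j^{-2}.
$$

Let $\psi(u)=ue^{-u}$ and $G_j(x)=\sum_{l=1}^K\psi(\Delta_l(x)/\epsilon_j)$. We have $\overline\Delta_a\le2\epsilon_j$ and $\theta_-\ge\overline\Delta_k-2\epsilon_j$. By (11), the expected regret of the candidate is at most

$$
\frac{Cw}{\epsilon_j}\Big(\psi(\overline\Delta_a/\epsilon_j)+\psi(\overline\Delta_k/\epsilon_j)\Big)\le\frac{Cw}{\epsilon_j}\,\mathbb E[G_j(X)\mid X\in B^+].\tag{12}
$$

The last step uses $\Delta_l\le\overline\Delta_l+\epsilon_j$ on $B^+$.

Now average over the probes. Let $W_B$ be the largest weight $w$ among the candidates in $B$, or zero if there are none. Put $z_j=M_j2^{-dj}$. For any fixed $u\ge1$,

$$
\mathbb EW_B\le\Big(Q_X(B)\sum_{i\le M_j}\big(1+\log(M_j/i)\big)^u\Big)^{1/u}\le C_uz_j^{1/u}.
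$$

We use this with $u=1$ and $u=2/\tau$.

Each cube has at most $K^2$ candidates. Almost surely, only cubes that meet the support have any, and for these $Q_X(B^+)\gtrsim2^{-dj}$. Each point lies in at most $3^d$ of the sets $B^+$. Summing (12) thus bounds the level-$j$ regret by

$$
C\epsilon_j^{-1}2^{dj}\min(z_j,z_j^{\tau/2})\,\mathbb EG_j(X)=Cr^{-1}\min(1,z_j^{\tau/2-1})\,\mathbb EG_j(X).\tag{13}
$$

If $\alpha=0$, then $\tau=1$. Since $\epsilon_j$ is geometric, $\sum_jG_j(x)\le C$ for every $x$. So (13) sums to $O(1/r)$.

If $\alpha>0$, then $0<\tau<1$. Applying Assumption 2 to the shells $\{s\epsilon_j<\Delta_l\le(s+1)\epsilon_j\}$, $s=0,1,\dots$, gives

$$
\mathbb EG_j(X)\lesssim\epsilon_j^\alpha\asymp(rz_j)^{1-\tau}.
$$

Thus (13) is at most $Cr^{-\tau}\min(z_j^{1-\tau},z_j^{-\tau/2})$. The sequence $z_j$ is geometric, so the sum is $O(r^{-\tau})$. ∎

### C.2 Proof of Lemma 3

For large $n$ we have $J_0\ge0$ and $p\le1$. With implicit constants independent of $A$,

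$$
r\asymp2^{-\nu J},\qquad T\asymp2^{DJ},\qquad p2^{dj_1}\asymp A2^{\alpha\beta J}\log n\asymp\frac{A\epsilon_J\log n}r.\tag{14}
$$

Step 1 lasts $O(T)$ rounds. Since $1/(r\epsilon_{J_0})\lesssim T2^{-(d-\alpha\beta)J}\lesssim T/\log n$, its regret is $O(T\mathcal E+1/r)$ by Lemma 2. Level $j$ of step 3 lasts $O((J-j+1)2^{Dj})$ rounds. The total duration is therefore $O(T)$.

**The elimination step.** Condition on $S$. Say that an open level-$l$ cube $B$ *errs* if some arm receives $m_l$ pulls for it and has empirical mean more than $\epsilon_l$ away from its mean on $B^+$. This has probability at most $2Ke^{-2A(J-l+1)}$. For large $A$, the probability that $B$ or one of its ancestors errs is at most $C(\epsilon_J/\epsilon_l)^{\alpha+2}$.

Suppose none of them errs. By induction, the set kept by $B$ is either empty or contains every arm that is optimal somewhere in $B$. Indeed, such an arm has mean on $B^+$ within $\epsilon_l$ of the best, so its empirical mean is within $3\epsilon_l$ of the best. Any kept arm has mean at most $5\epsilon_l$ below that of such an arm. Its gap is therefore at most $7\epsilon_l$ throughout $B^+$.

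Now fix an open level-$j$ cube $B$, a point $x\in B^+$, and $t\in(0,1)$. Let $l$ be the first level with $7\epsilon_l\le t$, so that $\epsilon_l\ge t/14$. If $l<j$, the preceding bounds apply to the level-$l$ ancestor of $B$. If $l\ge j$, then $t\le14\epsilon_j$. In both cases,

$$
\mathbb P(\text{some active arm of }B\text{ has gap}>t\text{ at }x\mid S)\le C\min\{1,(\epsilon_j/t)^{\alpha+2}\}.
$$

A level-$j$ cube is open with probability at most $p_j=p(1+2^{d(j_1-j)})$. By Lemma 4, the prescribed pulls have expected regret $O(p_j2^{-\nu j})$ per round. By (14), their total is at most

$$
C\sum_{j\le J}(J-j+1)\big(p2^{(D-\nu)j}+p2^{dj_1}2^{\beta j}\big)\lesssim r^{-1}\log n.
$$

For $x\in S\cap\operatorname{supp}Q_X$, some cube containing $x$ runs short of samples with probability at most $K\sum_le^{-m_l}$. Since $(J-l+1)4^{\beta l}\ge\beta(J+1)$, this is $O(\epsilon_J^{\alpha+2})$ for large $A$. The same tail argument and Lemma 4 give

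$$
\mathbb E\int_S\Delta_{\widehat b}\,dQ_X\le Cpr.\tag{15}
$$

Step 4 thus has expected regret $O(T\mathcal E+Tpr)=O(T\mathcal E+r^{-1}\log n)$. This proves (P3).

**The final comparison.** By Chernoff's inequality and (14),

$$
\mathbb P(Q_X(S)>2p)\le\exp\big(-p2^{dj_1}/(3\overline q)\big)\le n^{-2}.
$$

Set the record to zero when $X\notin S$. Given $S$ and $\widehat b$, the $T$ records of step 4 are i.i.d. in $[-1,1]$. Their variance is at most $Q_X(S)$, and their mean is

$$
\vartheta=\int_S(\Delta_b-\Delta_{\widehat b})\,dQ_X.
$$

If $Q_X(S)\le2p$, Bernstein's inequality shows that their sum is within $Tpr/2$ of $T\vartheta$, except with probability $2e^{-Tpr^2/20}\le2n^{-2}$.

Outside these exceptional events, an alarm in step 4 requires $\int_S\Delta_b\,dQ_X>pr/2$. By Markov's inequality this has probability at most $2\mathcal E/r$. Together with Lemma 2(b), this proves (P2).

For (P1), suppose $\mathcal E\ge C'r$ with $C'$ large. Put $g=\Delta_b\mathbf 1\{\Delta_b\le5\epsilon_{J_0}\}$ and $\mathcal E'=\int g\,dQ_X$. If $\mathcal E'\le\mathcal E/2$, Lemma 2(a) applies. Otherwise consider $\int_Sg\,dQ_X$. It has mean $p\mathcal E'$, and its variance is at most

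$$
5\overline q\,\epsilon_{J_0}2^{-dj_1}p\mathcal E'\le Cp^2r\mathcal E',
$$

by (14) and $\epsilon_{J_0}\lesssim\epsilon_J\log n$. Chebyshev's inequality and (15) show that, except with probability $Cr/\mathcal E'$,

$$
\int_S\Delta_b\,dQ_X\ge p\mathcal E'/2\qquad\text{and}\qquad\int_S\Delta_{\widehat b}\,dQ_X\le p\mathcal E'/4.
$$

Then $\vartheta\ge p\mathcal E'/4\ge2pr$. For large $C'$ and $n$, step 4 therefore raises an alarm with probability at least $\frac12$. ∎

## Appendix D. Proof of Theorem 4

Use the grid of Appendix B with $P_X=Q_X$, and take

$$
f_1=\tfrac12+\epsilon\sum_iu_i\varphi_i,\qquad f_k=\tfrac12\quad(k\ge2).
$$

The source always pulls arm 2, so the law of the log does not depend on $u$. If at most $N$ coordinates of $u$ are nonzero, the problem lies in $\Pi(0,0)$. If in addition $u\le0$, it lies in $\Pi(0,1)$.

### D.1 Part (i)

Let $M$ be the largest integer with $\epsilon h^d\ge4\rho$. Then $h^{d+\beta}\asymp\rho$. Since $\nu\le d+\beta$ and $\rho\ge\rho_Q$, we have $nh^d\epsilon^2\gtrsim1$.

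Let $\mathbb P_-$ correspond to $u_1=\dots=u_N=-1$, with all other coordinates zero. For $i\le N$, let $\mathbb P_i$ be obtained by changing $u_i$ to $1$. The regret constraint gives $nh^d\epsilon(1-\mathbb E_iF_{i1})\le n\rho$, so $\mathbb E_iF_{i1}\ge\frac34$.

Either $\mathbb E_-F_{i1}\ge\frac12$, or Pinsker's inequality gives

$$
\tfrac18\le\mathsf{KL}(\mathbb P_-\|\mathbb P_i)\le Cnh^d\epsilon^2\,\mathbb E_-F_{i1}.
$$

In both cases $\mathbb E_-F_{i1}\gtrsim(nh^d\epsilon^2)^{-1}$. Consequently

$$
\mathbb E_-R_n=nh^d\epsilon\sum_{i\le N}\mathbb E_-F_{i1}\gtrsim N/\epsilon\asymp h^{-(d+\beta-\alpha\beta)}\asymp\rho^{-\tau}.\qquad∎
$$

### D.2 Part (ii)

Put $s=n\rho^{D/\nu}\in[1,\log n]$ and $p=h^{\alpha\beta}/2$. Let $M$ be the largest integer with $p\epsilon\ge4\rho$. Then $p\epsilon\asymp\rho$ and $nh^d\epsilon^2\asymp s$. Let $V_i$ be the number of target pulls of arm 1 in $\mathcal C_i$.

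**Step 1: changing one coordinate.** Fix $i$ and all other coordinates. Let $\mathbb P_a$ be the law with $u_i=a\in\{-1,0,1\}$. We claim that for all $a,a'$,

$$
\chi^2(\mathbb P_{a'}\|\mathbb P_a)\le e^{Cs}\epsilon^2\,\mathbb E_aV_i,\qquad \mathbb E_{a'}V_i\le e^{Cs}\,\mathbb E_aV_i.\tag{16}
$$

Let $\Lambda_t$ be the likelihood ratio of $\mathbb P_{a'}$ to $\mathbb P_a$ after $t$ rounds. Let $I_t\le h^d$ be the conditional probability, given these rounds and the log, that round $t+1$ counts towards $V_i$. Let $\chi\le22\epsilon^2$ be the chi-squared divergence between the two Bernoulli laws. Put $S_t=\sum_{l<t}\mathbb E_a[\Lambda_l^2I_l]$.

Orthogonality of martingale increments gives $\mathbb E_a(\Lambda_t-1)^2=\chi S_t$. Since $\Lambda_t^2\le2(\Lambda_t-1)^2+2$,

$$
S_{t+1}\le(1+2h^d\chi)S_t+2\,\mathbb E_aI_t.
$$

Hence $S_n\le2e^{2nh^d\chi}\,\mathbb E_aV_i$, which gives the first inequality in (16). The second follows from Cauchy–Schwarz:

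$$
\mathbb E_{a'}V_i=\sum_{t<n}\mathbb E_a[\Lambda_tI_t]\le(S_n\,\mathbb E_aV_i)^{1/2}.
$$

**Step 2: two sparse priors.** Under the prior $\pm$, all $M^d$ coordinates are independent, equal to $\pm1$ with probability $p$ and to $0$ otherwise. Denote the mixture laws by $\overline{\mathbb P}_\pm$ and the Bayes regrets by $\overline R_\pm$.

More than $N$ coordinates are nonzero with probability at most $\zeta=\exp(-h^{\alpha\beta-d}/6)$. Since $\alpha\beta<d$, this is eventually smaller than every power of $1/n$. Also,

$$
\overline R_-=p\epsilon\sum_i\overline{\mathbb E}_-[V_i\mid u_i=-1],\qquad
\overline R_+=p\epsilon\Big(n-\sum_i\overline{\mathbb E}_+[V_i\mid u_i=1]\Big).
$$

The regret constraint gives $\overline R_+\le n\rho+n\zeta\le np\epsilon/2$. For the statistic $F=n^{-1}\sum_iV_i\in[0,1]$, (16) therefore yields

$$
\overline{\mathbb E}_+F\ge\tfrac12e^{-Cs},\qquad \overline{\mathbb E}_-F\le\frac{e^{Cs}\,\overline R_-}{np\epsilon}.\tag{17}
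$$

**Step 3: the divergence between the mixtures.** Let $\Lambda_i^\pm$ be the likelihood ratio of $u_i=\pm1$ to $u_i=0$. It involves only the rewards of arm 1 in $\mathcal C_i$. The likelihood factorizes over cores and the priors are products, so

$$
\mathsf{KL}(\overline{\mathbb P}_-\|\overline{\mathbb P}_+)=\sum_i\overline{\mathbb E}_-\log\frac{1-p+p\Lambda_i^-}{1-p+p\Lambda_i^+}.
$$

Given the other coordinates, the $i$th term is the divergence of $(1-p)\mathbb P_0+p\mathbb P_{-1}$ from $(1-p)\mathbb P_0+p\mathbb P_1$. By $\mathsf{KL}\le\chi^2$ and both parts of (16), it is at most

$$
\frac{p^2}{1-p}\,\mathbb E_0(\Lambda_i^--\Lambda_i^+)^2\le e^{Cs}p^2\epsilon^2\,\mathbb E_{-1}V_i.
$$

Summing gives $\mathsf{KL}(\overline{\mathbb P}_-\|\overline{\mathbb P}_+)\le e^{Cs}p\epsilon\,\overline R_-$. By (17) and Pinsker's inequality,

$$
\tfrac12e^{-Cs}\le\frac{e^{Cs}\,\overline R_-}{np\epsilon}+\big(e^{Cs}p\epsilon\,\overline R_-\big)^{1/2}.
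$$

Thus $\overline R_-\ge e^{-Cs}\min\{n\rho,1/\rho\}$, with a larger $C$. Finally, $\sup_{\Pi(0,1)}\mathbb ER_n\ge\overline R_--n\zeta$, and $n\zeta$ is negligible because $s\le\log n$. ∎

## Appendix E. Auxiliary lemmas

**Lemma 4.** Let $X\sim Q_X$, let $a$ be a random arm, and let $p,\epsilon>0$. Suppose that almost surely, for every $t\in(0,1)$,

$$
\mathbb P(\Delta_a(X)>t\mid X)\le p\min\{1,(\epsilon/t)^{\alpha+2}\}.
$$

Then $\mathbb E\Delta_a(X)\le Cp\epsilon^{1+\alpha}$.

*Proof.* The event $t<\Delta_a(X)\le2t$ requires that some arm have a gap in $(0,2t]$ at $X$. By Assumption 2,

$$
\mathbb E\Delta_a(X)\le\sum_{t=1/2,\,1/4,\,\dots}C_\alpha(2t)^{1+\alpha}\,p\min\{1,(\epsilon/t)^{\alpha+2}\}.
$$

Splitting the sum at $t=\epsilon$ leaves two geometric series, each of which is $O(p\epsilon^{1+\alpha})$. ∎

**Lemma 5.** Let $u>0$ and $m\ge1$.

(a) Suppose indices are selected sequentially. Suppose that, given the past and the information used to select $i$, the variable $\xi_i$ has nonpositive mean and lies in an interval of length one. Then the sum of $\xi_i$ over the first at most $m$ selected indices is at least $mu$ with probability at most $e^{-2mu^2}$.

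(b) If $Z_1,Z_2,\dots$ are i.i.d. in $[-1,1]$ with mean $\theta$, then $\mathbb P(\overline Z_s\le\theta-u\text{ for some }s\ge m)\le e^{-mu^2/2}$. The same bound holds for upper deviations.

(c) If each of $N$ events has probability at least $v/N$ given the past, then fewer than $v/2$ of them occur with probability at most $e^{-v/8}$.

*Proof.* By Hoeffding's lemma, the product of $\exp(4u\xi_i-2u^2)$ over the selected indices is a supermartingale. So is $\exp\big(us(\theta-\overline Z_s)-su^2/2\big)$. The maximal inequality for nonnegative supermartingales gives (a) and (b). In (c), the count stochastically dominates a binomial variable with mean $v$, and Chernoff's inequality applies. ∎

## References

- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Cai, C., Cai, T. T. and Li, H. (2024). Transfer learning for contextual multi-armed bandits. *Ann. Statist.* 52, 207–232. arXiv:2211.12612.
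- Cheung, W. C. and Lyu, L. (2024). Online bandits with (biased) offline data: adaptive learning under distribution mismatch. arXiv:2405.02594.
- Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
- Goldreich, O. (2017). *Introduction to Property Testing*. Cambridge University Press.
- Hu, Y., Kallus, N. and Mao, X. (2022). Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. *Oper. Res.* 70.
- Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
- Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.* 49.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*. arXiv:1511.00048.
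- Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* 41.
- Prevost, A., Mathieu, T., Radji, W. and Maillard, O.-A. (2026). Transfer learning in bandits from unknown adaptive policies: problem-dependent lower and upper bounds. arXiv:2610.21582.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*. arXiv:2103.12021.
- Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*.
- Sentenac, F., Lee, I. and Szepesvári, C. (2025). Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259.
- Suk, J. and Kpotufe, S. (2021). Self-tuning bandits over unknown covariate-shifts. *ALT*. arXiv:2007.08584.
- Wu, Y., Shariff, R., Lattimore, T. and Szepesvári, C. (2016). Conservative bandits. *ICML*.
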